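# Zero-Error Coding for the RLWE/MLWE Channel: Perfectly Correct Variants of Kyber and NewHope without Larger Keys or Ciphertexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encryption based on Ring or Module Learning with Errors (RLWE/MLWE) can be viewed as transmission over a noisy channel, and codes for this channel have been used to lower the decryption failure rate (DFR). We show that the DFR can be made exactly zero. Each party tests the fourth moment of the spectrum of its own short polynomials. The two tests confine the noise to a region that a multilevel code corrects completely. We obtain variants of all three parameter sets of Kyber (ML-KEM) with unchanged modulus, key size, ciphertext size and message length. They decrypt correctly for every generated key, every message and all random coins. For Kyber1024 the ciphertext can also be shortened from 1568 to 1472 bytes, and a variant of NewHope1024 carries 873 instead of 256 bits without error. Correctness needs no assumption. The resulting key encapsulation mechanisms are IND-CCA secure in the classical random oracle model under the original RLWE/MLWE assumptions, and the tests cost a factor of 4 in the reduction. We also study the uncompressed channel with large ring degree $n$, rank $l$, error parameter $k$ and modulus $q\ge k\sqrt{ln}$. With local tests of constant acceptance probability and bounded-distance decoding, its optimal zero-error rate is $\max\{0,\log_2(q/(kl\sqrt n))\}$ bits per coefficient, up to an additive constant. Our construction attains this in polynomial time.

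**Index Terms:** Ring/Module LWE, RLWE/MLWE channel, perfect correctness, zero-error coding, multilevel codes

## I. Introduction

Kyber, standardized as ML-KEM [2], and NewHope [3] occasionally fail to decrypt an honestly generated ciphertext. Failures reveal information about the secret key [4], and their probability enters the security proof multiplied by the adversary's number of hash queries [5]. They are tolerated because the usual way of excluding them, a larger modulus, makes keys and ciphertexts larger.

Maringer, Puchinger and Wachter-Zeh [1] treated these schemes as communication over the *RLWE/MLWE channel*. They bounded its capacity from below and asked how far coding can reduce the DFR at a fixed bitrate. With BCH codes they obtained $2^{-989}$ for Kyber1024 and $2^{-12769}$ for NewHope1024, assuming that coefficients fail independently. As they note, this assumption is not exact, and it can underestimate the DFR considerably [6]. The dependence within polynomial products is studied further in [7], [8].

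Without independence assumptions, even the uncoded scheme is hard to analyze. For ML-KEM-768, Barbosa et al. [9] prove a bound of about $2^{-80}$. Duriez and Tommasini [10] certify $2^{-164.81}$ for a fixed message and ideal randomness. Codes of small dimension permit a computation of the joint noise distribution [11], which gives $2^{-286}$ for Kyber1024 in the customary model of the compression noise [12]. Independence can also be obtained by packing several plaintexts into one longer ciphertext [13]. All these failure rates are positive.

Perfect correctness is normally obtained by bounding each noise coefficient separately. Even if the Euclidean norms of the secrets are restricted to their typical values, this bound calls for a modulus of order $kln$. Generic transformations [14], [15] use repetition and enlarge the ciphertext. Micciancio and Schultz [16] bound the rate of LWE encryption built from lattice codes and quantizers, including the perfectly correct case.

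This work removes decryption failures at the existing sizes. The main noise term is the inner product of a vector known to the receiver and a vector known to the sender. Neither party can evaluate it when choosing its randomness. However, its Euclidean length is at most the product of two fourth-moment norms, and each party can check its own factor. Single noise coefficients may still wrap around modulo $q$, but only few can do so at once, and a code corrects them. This leads to two main results.

- Perfectly correct variants of Kyber512, Kyber768, Kyber1024 and NewHope1024 exist with the original key and ciphertext sizes (Theorem 6). To our knowledge they are the first such variants.
- Without compression, a modulus of order $kl\sqrt n$ suffices for perfect correctness at constant rate. The resulting trade-off between rate and modulus is optimal, up to a constant number of bits per coefficient, among local tests of constant acceptance probability combined with bounded-distance decoding (Theorems 4 and 5).

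Several ingredients are known. Keys are already filtered by their autocorrelation in BLISS [17], and trimming the dependence in polynomial products is a subject of [7]. Multilevel codes are due to Imai and Hirakawa [18], and our decoder is a form of generalized minimum distance decoding [19]. The toroidal distance is used for Kyber in [11], [12]. The contribution here is the two-sided test, its combination with long codes into a worst-case guarantee at the standardized sizes, and the converse.

Section II fixes notation. Section III describes the scheme and analyzes its noise. Section IV proves correctness and security. Section V determines the optimal worst-case noise and the zero-error rate. Section VI treats Kyber and NewHope, and Section VII concludes the paper.

## II. Preliminaries

### A. Notation

Polynomials are identified with their coefficient vectors, and vectors of polynomials are written in bold. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The distance of a real number $t$ from $q\mathbb Z$ is $|t|_q$, and $\|f\|_q=(\sum_i|f_i|_q^2)^{1/2}$ is the toroidal norm. Rounding with ties upward is $\lceil\cdot\rfloor$. We write $H$ for the binary entropy function and $\log_2^+t=\max\{0,\log_2t\}$.

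The centered binomial distribution $\chi_k$ is the law of half the sum of $2k$ independent uniform signs. It is supported on $[-k,k]$ and has variance $k/2$ and characteristic function $\cos^{2k}(t/2)$. The square of a sample has variance $k^2/2-k/4$.

### B. The Ring $\mathcal R_q$

Let $n\ge16$ be a power of two, $\mathcal R=\mathbb Z[x]/(x^n+1)$ and $\mathcal R_q=\mathcal R/q\mathcal R$. In the analysis we also allow real coefficients. Put $\bar f(x)=f(x^{-1})$. Then
$$\langle fg,h\rangle=\langle g,\bar fh\rangle,\qquad \|f\|^2=\frac1n\sum_\zeta|f(\zeta)|^2,$$
where $\zeta$ ranges over the complex roots of $x^n+1$.

**Definition 1.** For a vector $\boldsymbol f$ of polynomials, let
$$\|\boldsymbol f\|_*^4:=\frac1n\sum_\zeta\Big(\sum_j|f_j(\zeta)|^2\Big)^2=\Big\|\sum_jf_j\bar f_j\Big\|^2 .$$

The first expression shows that $\|\cdot\|_*$ is a norm. The second shows that its fourth power can be computed in exact integer arithmetic.

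The decisional MLWE problem of rank $l$ is to distinguish samples $(\boldsymbol a_i,\boldsymbol a_i^T\boldsymbol s+e_i)$ from uniform ones. Here $\boldsymbol a_i\in\mathcal R_q^l$ is uniform, and $\boldsymbol s$ and $e_i$ have centered binomial coefficients. RLWE is the case $l=1$.

### C. Linear Codes

A binary code has *decoding distance* $d$ if its minimum distance is at least $d$ and it comes with an efficient decoder that corrects fewer than $d/2$ errors. We use the extended primitive BCH codes [20] with length, dimension and decoding distance
$$[256,63,62],\qquad[256,199,16],\qquad[1024,873,32].$$

### D. Ciphertext Compression and Decompression

For odd $q$, let $\mathsf{comp}(z,d)=\lceil2^dz/q\rfloor\bmod2^d$ and $\mathsf{decomp}(y,d)=\lceil qy/2^d\rfloor$. The compression error is the centered representative of $\mathsf{decomp}(\mathsf{comp}(z,d),d)-z$. It equals
$$\lceil j/2^d\rfloor,\qquad j=q\lceil2^dz/q\rfloor-2^dz. \tag{1}$$
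As $z$ runs through $\mathbb Z_q$, the integer $j$ takes each value with $|j|\le(q-1)/2$ exactly once.

## III. RLWE/MLWE-Based Encryption with Local Tests

### A. Key Generation, Encryption and Decryption

The scheme has the usual parameters $(n,q,l,k_1,k_2,d_u,d_v)$, two thresholds $T_1,T_2$ and a trial limit $\kappa$. The maps $\mathsf{Encode}$ and $\mathsf{Decode}$ are defined in Section IV.

**Algorithm 1: Key Generation**

1. Sample $\boldsymbol A\in\mathcal R_q^{l\times l}$ uniformly.
2. Sample $\boldsymbol s,\boldsymbol e\in\mathcal R^l$ from $\chi_{k_1}$ and put $\boldsymbol f=(\boldsymbol e,-\boldsymbol s)$.
3. Repeat Step 2 until $\|\boldsymbol f\|_*^4\le T_1n^2$. After $\kappa$ failed trials, take $\boldsymbol s=\boldsymbol e=0$.
4. Output $pk=(\boldsymbol A,\boldsymbol b=\boldsymbol{As}+\boldsymbol e)$ and $sk=\boldsymbol s$.

**Algorithm 2: Encryption of $m\in\mathcal M$**

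1. Sample $\boldsymbol s'\in\mathcal R^l$ from $\chi_{k_1}$ and $\boldsymbol e'\in\mathcal R^l$ from $\chi_{k_2}$. Compute $\boldsymbol u=\boldsymbol A^T\boldsymbol s'+\boldsymbol e'$ and its compression error $\boldsymbol c_u$. Put $\boldsymbol g=(\boldsymbol s',\boldsymbol e'+\boldsymbol c_u)$.
2. Repeat Step 1 until $\|\boldsymbol g\|_*^4\le T_2n^2$. After $\kappa$ failed trials, take $\boldsymbol s'=\boldsymbol e'=0$, so that $\boldsymbol u$ and $\boldsymbol g$ vanish.
3. Sample $e''$ from $\chi_{k_2}$ and compute $v=\boldsymbol b^T\boldsymbol s'+e''+\mathsf{Encode}(m)$.
4. Output $(\mathsf{comp}(\boldsymbol u,d_u),\mathsf{comp}(v,d_v))$.

**Algorithm 3: Decryption**

Decompress the ciphertext to $(\boldsymbol u'',v'')$ and output $\mathsf{Decode}(v''-\boldsymbol s^T\boldsymbol u'')$.

An uncompressed component has compression error zero. The trial limit serves only to bound the running time. Its effect on security is included in Theorem 3, and it has no effect on sizes.

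### B. Analysis of the Noise

Let $c_v$ be the compression error of $v$. The input of the decoder is
$$v''-\boldsymbol s^T\boldsymbol u''=\mathsf{Encode}(m)+\boldsymbol f^T\boldsymbol g+e''+c_v\pmod q. \tag{2}$$

**Lemma 1.** *All vectors $\boldsymbol f,\boldsymbol g$ of equal length satisfy $\|\boldsymbol f^T\boldsymbol g\|\le\|\boldsymbol f\|_*\|\boldsymbol g\|_*$.*

*Proof.* Apply the Cauchy–Schwarz inequality first in $j$ and then in $\zeta$:
$$\|\boldsymbol f^T\boldsymbol g\|^2\le\frac1n\sum_\zeta\Big(\sum_j|f_j(\zeta)|^2\Big)\Big(\sum_j|g_j(\zeta)|^2\Big)\le\|\boldsymbol f\|_*^2\|\boldsymbol g\|_*^2.\qquad\blacksquare$$

The next lemma determines how small the thresholds can be chosen.

**Lemma 2.** *Let all coefficients of $\boldsymbol f$ be independent and centered. Suppose that those of $f_j$ have variance $v_j$ and that their squares have variance $w_j>0$. Put*
$$\mu=\sum_jv_j,\quad\nu=\sum_jv_j^2,\quad\omega=\sum_jw_j,\quad T^*=\big(\mu+3\sqrt{\omega/n}\big)^2+\tfrac52\nu .$$
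*Then $\mathbb E\|\boldsymbol f\|_*^4=n^2\mu^2+n\omega+n(n-2)\nu$ and $\Pr(\|\boldsymbol f\|_*^4>T^*n^2)<1/2$.*

*Proof.* Let $h=\sum_jf_j\bar f_j$, $X=h_0/n-\mu$ and $Y=\sum_{i\ge1}h_i^2$. Then $\|\boldsymbol f\|_*^4=n^2(\mu+X)^2+Y$.

Since $h_0=\sum_j\|f_j\|^2$, we have $\mu+X\ge0$, $\mathbb EX=0$ and $\mathbb EX^2=\omega/n=:\tau^2$. The identity $\bar h=h$ gives $h_{n/2}=0$. For $i\notin\{0,n/2\}$, the coefficient $h_i$ is a signed sum of the products $f_{j,t}f_{j,t+i}$, with indices modulo $n$. These products are centered and pairwise uncorrelated. Thus $\mathbb EY=n(n-2)\nu$, which proves the first claim.

If $\|\boldsymbol f\|_*^4>T^*n^2$, then $X>3\tau$ or $Y>\frac52\nu n^2$. In either case the nonnegative polynomial
$$F(\boldsymbol f)=\frac{(3X+\tau)^2}{100\tau^2}+\frac{2Y}{5\nu n^2} \tag{3}$$
exceeds 1. Its expectation is $\frac12-\frac4{5n}$, so Markov's inequality gives the second claim. ∎

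## IV. Zero-Error Transmission over the RLWE/MLWE Channel

### A. Encoding and Decoding

Let $Q=2^L$, and let $\mathcal C_0,\dots,\mathcal C_{L-1}$ be binary codes of length $n$ with decoding distances $d_0,\dots,d_{L-1}$. A message selects one word $c^{(j)}$ from each code, and
$$\mathsf{Encode}(m)_i=\Big\lceil\frac qQ\sum_j2^jc_i^{(j)}\Big\rfloor .$$
Put $h_j=2^{j-1}q/Q$. The decoder must tolerate the sum of two perturbations, one bounded in Euclidean norm and one bounded in each coordinate.

**Theorem 1.** *Let $0\le\beta<h_0$, and suppose that $\rho^2<d_j(h_j-\beta)^2$ for all $j$. Then all words $c^{(j)}$ can be recovered from*
$$y=\frac qQ\sum_j2^jc^{(j)}+z+w\pmod q$$
*for all real vectors with $\|z\|\le\rho$ and $\|w\|_\infty\le\beta$. The algorithm calls each binary decoder at most $n+1$ times.*

*Proof.* Suppose that the levels below $j$ have been recovered and subtracted from $y$. Write $h=h_j$ and $c=c^{(j)}$. Both $q$ and the contributions of the higher levels are integer multiples of $4h$. Hence we know
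$$y'=2hc+z+w\pmod{4h}.$$

Let $\xi_i$ be $(h-|y_i'|_{4h})/(h-\beta)$, clipped to $[-1,1]$. If $c_i=0$, then $|y_i'|_{4h}\le|z_i|+\beta$. If $c_i=1$, then $2h-|y_i'|_{4h}\le|z_i|+\beta$. In both cases $|\xi_i-(-1)^{c_i}|\le|z_i|/(h-\beta)$, and therefore
$$\sum_i\big(\xi_i-(-1)^{c_i}\big)^2<d_j. \tag{4}$$
The sign vectors of distinct codewords are at distance at least $2\sqrt{d_j}$. Thus $c$ is the only codeword that satisfies (4).

For $t\in[-1,1]$, form the binary word whose $i$-th entry is 1 exactly when $\xi_i<t$. There are at most $n+1$ such words. The algorithm decodes each of them and keeps the result that satisfies (4). It remains to show that one of them has fewer than $d_j/2$ errors.

Choose $t$ with density $1-|t|$ and put $a_i=(-1)^{c_i}\xi_i$. If $a_i\ge0$, position $i$ is wrong with probability $\frac12(1-a_i)^2$. If $a_i<0$, it is wrong with probability $1-\frac12(1+a_i)^2\le\frac12(1-a_i)^2$. By (4), the expected number of errors is less than $d_j/2$. ∎

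This algorithm is $\mathsf{Decode}$. If it finds no valid message, it returns a fixed one.

**Theorem 2 (Perfect correctness).** *Let $B$ be the largest possible magnitude of a coefficient of $c_v$, and let $\beta=k_2+B+\frac12<h_0$. Suppose that*
$$\sqrt{T_1T_2}<D_j:=\frac{d_j(h_j-\beta)^2}{n^2}\qquad\text{for all }j. \tag{5}$$
*Then Algorithms 1–3 decrypt correctly for every matrix $\boldsymbol A$, every message and every outcome of the sampling steps.*

*Proof.* The final vectors $\boldsymbol f$ and $\boldsymbol g$ always satisfy their tests. By Lemma 1, $z=\boldsymbol f^T\boldsymbol g$ has $\|z\|^2\le n^2\sqrt{T_1T_2}$. Let $w$ be the sum of $e''$, $c_v$ and the rounding error of $\mathsf{Encode}$. Then $\|w\|_\infty\le\beta$, and Theorem 1 applies to (2). ∎

### B. An IND-CCA Secure KEM

The tests change the distribution of the secrets. Conditioning need not preserve indistinguishability, but it preserves one-wayness up to the acceptance probability. This suffices for the Fujisaki–Okamoto transform [5]. To keep the reduction tight, we let it output a list of candidates, as in [21].

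Let $G$ and $J$ be random oracles, and add a uniform $\sigma\in\mathcal M$ to the secret key. Encapsulation draws $m\in\mathcal M$ uniformly and computes $(K,r)=G(m)$. It outputs the key $K$ and the encryption of $m$ with coins $r$. Decapsulation decrypts $c$ to $m'$ and computes $(K',r')=G(m')$. It returns $K'$ if encrypting $m'$ with coins $r'$ gives $c$, and $J(\sigma,c)$ otherwise.

**Theorem 3.** *Assume the hypotheses of Theorem 2. Suppose that a key generation trial passes with probability at least $1/2$, and that the same holds for an encryption trial for all but a fraction $\varepsilon_0$ of the matrices $\boldsymbol A$. Then every classical IND-CCA adversary with at most $N_H$ random oracle queries satisfies*
$$\Big|\Pr(\mathrm{win})-\frac12\Big|\le4(\varepsilon_1+\varepsilon_2)+\frac{5N_H}{|\mathcal M|}+\varepsilon_0+2^{1-\kappa}.$$
*Here $\varepsilon_1,\varepsilon_2$ are the advantages of two MLWE distinguishers for rank $l$ and secrets from $\chi_{k_1}$. The first uses $l$ samples with errors from $\chi_{k_1}$, and the second uses $l+1$ samples with errors from $\chi_{k_2}$. Each runs the adversary once and performs $O(N_H+1)$ encryptions.*

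*Proof.* Replace $J(\sigma,\cdot)$ in decapsulation by a private random function $P$. This changes the winning probability by at most $N_H/|\mathcal M|$.

Write $G(m)=(K(m),r(m))$, and let $c(m)$ be the encryption of $m$ with coins $r(m)$. By Theorem 2, the map $m\mapsto c(m)$ is injective. Decapsulation returns $K(m)$ on $c(m)$, and it returns $P(c)$ on every $c$ outside the image of this map. We may therefore define $K(m)=P(c(m))$ without changing any distribution. Decapsulation now always returns $P(c)$ and needs no secret key.

Let $c^*$ encrypt the challenge message $m^*$. Until the adversary queries $G(m^*)$, its view is independent of the challenge bit and can be simulated from $(pk,c^*)$. Its advantage is thus at most the probability that the simulator's list of at most $N_H$ queries to $G$ contains $m^*$.

Discard the exceptional matrices, and discard the event that the trial limit is exhausted in producing $pk$ or $c^*$. This costs at most $\varepsilon_0+2^{1-\kappa}$. Every remaining outcome $(\boldsymbol A,\boldsymbol s,\boldsymbol e,\boldsymbol s',\boldsymbol e',e'',m^*)$ has at most four times the probability that it has without tests.

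Finally, run the simulator on $(pk,c^*)$ generated without tests. Replace $\boldsymbol b$ by a uniform vector, at cost $\varepsilon_1$. Then replace $(\boldsymbol A^T\boldsymbol s'+\boldsymbol e',\boldsymbol b^T\boldsymbol s'+e'')$ by a uniform pair, at cost $\varepsilon_2$. The simulator's input is now independent of $m^*$, so its list contains $m^*$ with probability at most $N_H/|\mathcal M|$. ∎

## V. Information-Theoretic Analysis of the Zero-Error RLWE/MLWE Channel

We now ask whether other tests or other codes could do substantially better. In this section there is no compression and $k_1=k_2=k$. The noise is $N=\boldsymbol f^T\boldsymbol g+e''$. Before testing, all coefficients of $\boldsymbol f,\boldsymbol g\in\mathcal R^{2l}$ and $e''$ are independent samples from $\chi_k$.

**Definition 2.** *Local tests of level $p$* are a set $\mathcal F$ of values of $\boldsymbol f$ and a set $\mathcal G$ of values of $(\boldsymbol g,e'')$, each of probability at least $p$. The optimal noise radius is
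$$\varrho_p=\min_{\mathcal F,\mathcal G}\ \max_{\mathcal F\times\mathcal G}\|N\|_q .$$
The *zero-error rate under bounded-distance decoding* is the largest value $R_p$ of $\frac1n\log_2|\mathcal C|$ over codes $\mathcal C\subseteq\mathcal R_q$ whose distinct words have toroidal distance greater than $2\varrho_p$.

The tests need not be efficient. Tests that depend on $\boldsymbol A$ or on the message are covered by fixing these values. The sender's test may not depend on $\boldsymbol b$.

### A. The Optimal Noise Radius

We use two classical facts.

- The Rudin–Shapiro polynomial $a$ of length $n$ has coefficients $\pm1$ and satisfies $|a(\zeta)|\le\sqrt{2n}$ on the unit circle [22].
- Let $\alpha,\alpha'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $1/2$. Reverse hypercontractivity [23] gives $\mathbb E[\phi(\alpha)\psi(\alpha')]\ge(\mathbb E\sqrt{\phi(\alpha)})^2(\mathbb E\sqrt{\psi(\alpha')})^2$ for all nonnegative $\phi,\psi$. This form follows from the one-dimensional inequality by singular value decomposition and tensorization.

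**Theorem 4.** *For every $p\in(0,1/2]$ there are $c_p>0$ and $n_p$ such that, for all $k,l\ge1$, all powers of two $n\ge n_p$ and all $q\ge k\sqrt{ln}$,*
$$c_p\sqrt n\,\min\{q,kl\sqrt n\}\le\varrho_p\le2\sqrt n\,\min\{q,kl\sqrt n\}.$$
*The upper bound is achieved by the tests of Section III with $T_1=T_2=3k^2l^2$.*

*Proof.* Put $\Gamma=\min\{q,kl\sqrt n\}$.

*Upper bound.* In Lemma 2 we have $\mu=kl$, $\nu=k^2l/2$ and $\omega\le2\nu$. Hence $\mathbb E\|\boldsymbol f\|_*^4\le\frac32k^2l^2n^2$, and both tests pass with probability at least $1/2$. By Lemma 1, accepted values satisfy $\|N\|\le\sqrt3kln+k\sqrt n\le2kln$. Moreover, $\|N\|_q\le q\sqrt n/2$ always holds.

*Lower bound for $\Gamma\ge15p^{-2}k\sqrt{ln}$.* We correlate the two parties' samples without changing either marginal distribution.

Let $0\le\theta\le1/(2\sqrt{2n})$. For each $j\le2l$ and $t\le2k$, take an independent jointly Gaussian pair $(\alpha^{j,t},\alpha'^{j,t})$ of standard vectors in $\mathbb R^n$ with
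$$\mathbb E\,\alpha_i^{j,t}\alpha_{i'}'^{j,t}=\theta\langle x^{i+i'},a\rangle .$$
This cross-covariance matrix has entries $\pm\theta$ and operator norm $\theta\max_\zeta|a(\zeta)|\le1/2$. Define
$$f_j=\tfrac12\sum_t\operatorname{sgn}\alpha^{j,t},\qquad g_j=\tfrac12\sum_t\operatorname{sgn}\alpha'^{j,t},$$
with signs taken coefficientwise. Generate $e''$ from further independent Gaussians. The marginals are the required ones. By reverse hypercontractivity, any local tests of level $p$ both pass with probability at least $p^4$.

Standard Gaussians with correlation $\pm\theta$ have signs with correlation $\pm\frac2\pi\arcsin\theta$. Also, $\sum_{i,i'}\langle x^{i+i'},a\rangle x^{i+i'}=na$. It follows that
$$\mathbb EN=Ma,\qquad M=\tfrac2\pi\,kln\arcsin\theta .$$
At the largest permitted $\theta$ we have $M\ge kl\sqrt n/(\pi\sqrt2)>kl\sqrt n/5$. Choose $\theta$ so that $M=\Gamma/5$. Since $M<q/2$, we get $\|\mathbb EN\|_q=\Gamma\sqrt n/5$.

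By Lemmas 1 and 2,
$$\mathbb E\|f_jg_j\|^2\le\big(\mathbb E\|f_j\|_*^4\;\mathbb E\|g_j\|_*^4\big)^{1/2}\le k^2n^2/2 .$$
The products $f_jg_j$ are independent for different $j$. Hence
$$\mathbb E\|N-\mathbb EN\|^2\le lk^2n^2+kn/2\le2lk^2n^2 .$$
Some outcome that passes both tests therefore has $\|N-\mathbb EN\|\le p^{-2}kn\sqrt{2l}$. For this outcome,
$$\|N\|_q\ge\Gamma\sqrt n\,\big(\tfrac15-\tfrac{\sqrt2}{15}\big)\ge\Gamma\sqrt n/10 .$$

*Lower bound for $\Gamma<15p^{-2}k\sqrt{ln}$.* Now sample the two parties independently, so that both tests pass with probability at least $p^2$. Each coefficient of $\boldsymbol f^T\boldsymbol g$ is a sum of $2ln$ independent, identically distributed symmetric terms. Its standard deviation is $S=k\sqrt{ln/2}\le q$, and the normalized third absolute moment of a term is at most $3^{3/2}$. By the Berry–Esseen theorem, any interval of length $2\epsilon S$ has probability at most $\epsilon+12/\sqrt n$.

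Fix $e''$ and $\epsilon\le1$. The event $|N_i|_q\le\epsilon S$ corresponds to a $q$-periodic union of such intervals. At most $4/p+3$ of them meet $[-2S/p,2S/p]$. With Chebyshev's inequality for the rest,
$$\Pr(|N_i|_q\le\epsilon S)\le p^2/4+(4/p+3)(\epsilon+12/\sqrt n).$$
This is less than $p^2/2$ for a suitable $\epsilon=\epsilon_p$ and all $n\ge n_p$.

By Markov's inequality, the probability that at least half of the coefficients are this small is less than $p^2$. Some accepted outcome thus has
$$\|N\|_q\ge\epsilon_pS\sqrt{n/2}\ge\epsilon_pp^2\,\Gamma\sqrt n/30 .$$
Taking $c_p=\epsilon_pp^2/30$ covers both cases. ∎

### B. The Zero-Error Rate

**Theorem 5.** *Under the hypotheses of Theorem 4,*
$$\log_2^+\frac q{kl\sqrt n}-10\ \le\ R_p\ \le\ \log_2^+\frac q{kl\sqrt n}+\log_2\frac1{c_p}.$$
*If $q\ge256\,kl\sqrt n$, the uncompressed scheme of Section III is perfectly correct with codes of total rate at least $\max\{0.47,\ \log_2(q/(kl\sqrt n))-10\}$. These codes can be constructed and decoded in polynomial time, and Theorem 3 applies with $\varepsilon_0=0$.*

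*Proof.* The balls of radius $\varrho_p$ around the codewords are disjoint in $\mathbb R^n/q\mathbb Z^n$. Each contains a cube of side $2\varrho_p/\sqrt n\le q$. Hence $|\mathcal C|\le(q\sqrt n/(2\varrho_p))^n$, and Theorem 4 gives the upper bound.

The lower bound is trivial if $q<256\,kl\sqrt n$. Otherwise let $L\ge1$ be the largest integer with $q/2^L\ge128\,kl\sqrt n$. Put $\delta_j=2^{-j-4}$. We construct codes with $d_j\ge\delta_j^2n$.

If $\delta_j^2n\le1$, take the whole space. For the fewer than $\frac12\log_2n$ other levels, let $n_0$ be the power of two in $[2\log_2n,4\log_2n)$. The Gilbert–Varshamov construction gives, in time polynomial in $n$, a binary linear code of length $n_0$ and distance at least $\delta_jn_0$. Its dimension is $\lfloor(1-H(\delta_j))n_0\rfloor\ge\log_2n$. Concatenate it with a Reed–Solomon code of length $n/n_0$ and distance $\lceil\delta_jn/n_0\rceil$. Forney's algorithm [19] corrects fewer than half the product of the two distances in polynomial time.

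The rate of this code is at least $1-\delta_j-H(\delta_j)-1/n_0$, which exceeds $0.47$. The total rate loss over all levels is at most $\frac18+0.81+\frac14<2$. Since $L>\log_2(q/(kl\sqrt n))-8$, the claimed rate follows.

We have $h_j\ge2^{j+6}kl\sqrt n$ and $\beta=k+\frac12<h_j/2$. Therefore $d_j(h_j-\beta)^2>(2kln)^2$, and Theorem 2 applies with $T_1=T_2=3k^2l^2$. The tests do not involve $\boldsymbol A$ and pass with probability at least $1/2$. By Theorem 1, the code corrects every real perturbation of norm at most $2kln$. Its toroidal distance thus exceeds $4kln\ge2\varrho_p$. ∎

**Remark 1.** The capacity bound of [1] is governed by the distribution of one noise coefficient, whose standard deviation has order $k\sqrt{ln}$. For zero error under bounded-distance decoding, the corresponding scale is $kl\sqrt n$. At fixed rank, these differ only by a constant factor.

## VI. Results for Kyber and NewHope

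For Kyber we have $(n,q)=(256,3329)$. We take $Q=4$, the $[256,63,62]$ code as $\mathcal C_0$ and the $[256,199,16]$ code as $\mathcal C_1$. Together they carry 262 bits, of which 256 are used.

For NewHope1024 we have $(n,q)=(1024,12289)$, and $\boldsymbol u$ is not compressed. We take $Q=2$ and the $[1024,873,32]$ code.

Table I lists the remaining parameters. Apart from the thresholds, they are those of [2] and [3], except that Kyber1024′ uses different compression.

**Table I. Parameters and thresholds**

| Scheme | $l$ | $k_1,k_2$ | $d_u,d_v$ | Ciphertext bytes | $T_1$ | $T_2$ |
|---|---|---|---|---|---|---|
| Kyber512 | 2 | 3, 2 | 10, 4 | 768 | 81 | 100 |
| Kyber768 | 3 | 2, 2 | 10, 4 | 1088 | 60 | 135 |
| Kyber1024 | 4 | 2, 2 | 11, 5 | 1568 | 100 | 150 |
| Kyber1024′ | 4 | 2, 2 | 10, 6 | 1472 | 95 | 212 |
| NewHope1024 | 1 | 8, 8 | none, 3 | 2176 | 160 | 160 |

**Theorem 6.** *For every row of Table I, Algorithms 1–3 decrypt correctly for every generated key, every message and all coins. A key generation trial passes with probability at least $1/2$. So does an encryption trial, except for a fraction $\varepsilon_0$ of the matrices, where $\varepsilon_0<2^{-256}$ for Kyber and $\varepsilon_0=0$ for NewHope. In particular, the security bound of Theorem 3 holds.*

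*Proof.* By (1), the values of $B$ in the five rows are $104,104,52,26,768$. Table II verifies (5), so correctness follows from Theorem 2.

**Table II. Verification of (5), with $\sqrt{T_1T_2}$ rounded up and $D_j$ rounded down**

| Scheme | $\beta$ | $\sqrt{T_1T_2}$ | $D_0$ | $D_1$ |
|---|---|---|---|---|
| Kyber512, Kyber768 | 106.5 | 90 | 90.69 | 128.5 |
| Kyber1024 | 54.5 | 122.48 | 123.71 | 147.6 |
| Kyber1024′ | 28.5 | 141.92 | 142.14 | 157.7 |
| NewHope1024 | 776.5 | 160 | 160.8 | – |

Lemma 2 applies directly to all key tests and to the sender's test in NewHope. Table III shows that each of these thresholds is at least $T^*$.

For the sender's test in Kyber, first consider the *reference model* in which $\boldsymbol u$ is uniform and independent of $(\boldsymbol s',\boldsymbol e')$. By (1), the compression errors of the 3329 residues are distributed as follows.

- For $d_u=10$, the values $-2,-1,0,1,2$ occur $128,1024,1024,1024,129$ times.
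- For $d_u=11$, the values $-1,0,1$ occur $640,2048,641$ times.

Their mean $\lambda$ is at most $2/q$. Let $\boldsymbol g^\circ$ be $\boldsymbol g$ with $\lambda$ subtracted from every coefficient of its last $l$ entries. For these entries, the quantities of Lemma 2 satisfy $v_j<1.93$ and $w_j<6.2$ if $d_u=10$. If $d_u=11$, they satisfy $v_j<1.39$ and $w_j<3.3$. This gives the sender's columns of Table III.

**Table III. Upper bounds on the quantities in Lemma 2**

| Scheme | Key: $\mu,\nu,\omega$ | $T^*$ | Sender: $\mu,\nu,\omega$ | $T^*$ |
|---|---|---|---|---|
| Kyber512 | 6, 9, 15 | 67.8 | 6.86, 11.95, 19.9 | 89.2 |
| Kyber768 | 6, 6, 9 | 58.1 | 8.79, 14.18, 23.1 | 129.4 |
| Kyber1024 | 8, 8, 12 | 94.9 | 9.56, 11.73, 19.2 | 137.2 |
| Kyber1024′ | 8, 8, 12 | 94.9 | 11.72, 18.90, 30.8 | 210.1 |
| NewHope1024 | 8, 32, 60 | 156.2 | 8, 32, 60 | 156.2 |

Lemma 3 in the Appendix transfers the bound to the actual distribution. For all but a fraction $2^{-260}$ of the matrices, $\|\boldsymbol g^\circ\|_*^4\le T^*n^2$ holds with probability at least $1/2$. Furthermore,
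$$\|\boldsymbol g-\boldsymbol g^\circ\|_*\le\sqrt l\,\lambda n^{3/4}<0.005\sqrt n .$$
Each tabulated sender bound $\tilde T$ for Kyber exceeds 81 and satisfies $(\tilde T^{1/4}+0.005)^4\le1.007\,\tilde T\le T_2$. By the triangle inequality, the test passes on this event. ∎

**Remark 2.** The exceptional matrices affect only running time and security. Decryption is correct for them as well. It also remains correct when the matrix and the coins are derived from seeds by any concrete function.

**Remark 3.** For Kyber768, the corrected Euclidean radius is $256\sqrt{90}>2428$. A lattice containing $q\mathbb Z^n$ has packing radius at most $q/2=1664.5$. The construction therefore depends on recovering the codeword only modulo $q$.

## VII. Conclusion

Two local tests and a multilevel code remove all decryption failures from Kyber and NewHope at their existing sizes. Correctness then requires no model of the noise distribution, and the security bound contains no DFR term. For the uncompressed channel, the same method attains the optimal zero-error rate under local tests and bounded-distance decoding, up to an additive constant.

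The price is computation. Each trial needs one autocorrelation test, and decryption in the Kyber variants makes at most $2\cdot257$ calls to BCH decoders. The variants are not interoperable with FIPS 203, and we have not implemented them. An implementation would have to protect the decoder and the sampling loop against timing attacks. We prove security of the KEM, and do not claim IND-CPA security of the underlying encryption scheme. It remains open whether efficient decoding beyond half the minimum distance can remove the factor $\sqrt l$ in Remark 1.

## Appendix: The Sender's Test for a Fixed Matrix

For a fixed matrix, $\boldsymbol c_u$ is a function of $(\boldsymbol s',\boldsymbol e')$, so the reference model needs justification. Fourier analysis over the ideals of $\mathcal R_q$ is used for this dependence in [10] and in the work of Qayyum and Bezzateev discussed there. Our task is simpler, because the polynomial (3) has degree four.

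**Lemma 3.** *Consider a Kyber row of Table I, and let $T^*$ be the value of Lemma 2 for $\boldsymbol g^\circ$ in the reference model. For all but a fraction $2^{-260}$ of the matrices, an actual encryption trial satisfies*
$$\Pr\big(\|\boldsymbol g^\circ\|_*^4>T^*n^2\mid\boldsymbol A\big)\le1/2 .$$

*Proof.* Form $F(\boldsymbol g^\circ)$ as in (3), with the constants of the reference model. Its expectation in that model is $\frac12-\frac1{320}$. It suffices to show that its actual expectation differs from this by at most $2^{-9}$.

*Expansion.* The vector $\boldsymbol g^\circ$ has at most $8n$ coefficients, each with square below 17. In all four rows, $\mu\le12$, $\nu\ge11$ and $\omega\ge19$. Expanding (3) therefore gives monomials of degree at most four whose maximum absolute values sum to at most
$$\frac{9(17\cdot8+12)^2}{100\cdot19/256}+\frac{2\cdot256\,(17\cdot8)^2}{5\cdot11}<2^{18}. \tag{6}$$

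Fix one monomial. It depends on $\boldsymbol e'$, on a set $U$ of at most four coefficients of $\boldsymbol s'$, and on a set $V$ of at most four coefficients of $\boldsymbol u$. Condition on $\boldsymbol e'$ and on the coefficients in $U$.

For nonzero $\boldsymbol t\in\mathcal R_q^l$ supported on $V$, put $\boldsymbol y=\bar{\boldsymbol A}\boldsymbol t$. Then $\langle\boldsymbol t,\boldsymbol A^T\boldsymbol s'\rangle=\langle\boldsymbol y,\boldsymbol s'\rangle$. The Fourier coefficient at $\boldsymbol t$ of the conditional law of $\boldsymbol u$ thus has modulus
$$\varphi_{\boldsymbol A}(\boldsymbol t)=\prod_{i\notin U}\cos^{2k_1}(\pi y_i/q),$$
where $i$ runs over the $ln$ scalar coordinates. By Fourier inversion, the actual and reference expectations of the monomial differ by at most its maximum absolute value times $\sum_{\boldsymbol t\ne0}\varphi_{\boldsymbol A}(\boldsymbol t)$. This sum has fewer than $q^4<2^{47}$ terms.

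*Averaging over the matrix.* For uniform $\boldsymbol A$, the $l$ entries of $\boldsymbol y$ are independent and uniform on the ideal $I$ generated by the entries of $\boldsymbol t$. This ideal is a negacyclic code over $\mathbb F_q$ and contains a nonzero word of weight at most four. The shifts of that word cover all $n$ positions, and so does a basis of their span chosen among them. Hence $\dim I\ge n/4$.

In a negacyclic code, any $\dim I$ consecutive positions form an information set. Split the $ln$ coordinates into four blocks, each containing the same consecutive quarter of every entry of $\boldsymbol y$. Within each block, the coordinates of $\boldsymbol y$ are independent and uniform. Hölder's inequality with four factors gives
$$\mathbb E_{\boldsymbol A}\,\varphi_{\boldsymbol A}(\boldsymbol t)\le\gamma^{(ln-4)/4},\qquad\gamma=\frac1q\sum_{y\in\mathbb Z_q}\cos^{8k_1}\frac{\pi y}q=\binom{8k_1}{4k_1}2^{-8k_1}.$$
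For $(l,k_1)=(2,3)$, we have $\gamma<2^{-2.63}$ and the exponent is 127. For $l\ge3$ and $k_1=2$, we have $\gamma<2^{-2.34}$ and the exponent is at least 191. In all cases the bound is below $2^{-334}$.

Together with (6), the absolute difference between the two expectations of $F$ has average at most $2^{18+47-334}=2^{-269}$ over $\boldsymbol A$. By Markov's inequality, it exceeds $2^{-9}$ for at most a fraction $2^{-260}$ of the matrices. ∎
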